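# Alternating Minimization for Completely Positive Factorization: Linear Convergence to KKT Points for Almost Every Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract** Behling, Lara and Oviedo proved that the accumulation points of their proximal alternating minimization method for completely positive factorization are KKT points. We show that, for almost every input matrix, the method converges linearly to a KKT point from every starting point and with any number of columns. Moreover, only $O(\log(1/\varepsilon))$ iterates have KKT residual above $\varepsilon$. The convergence factor and the implied constant depend only on the matrix and the proximal parameter. The limit need not be a factorization. Without the proximal term, the residual bound persists and the nonnegative factors still converge linearly. For an arbitrary matrix of rank $d$ we obtain the rate $O(k^{-\beta})$ with $\beta=6^{-4d^3}$. An exponentially small exponent is unavoidable: for each $m$ we give a completely positive matrix of rank $4m+2$ and a starting point from which the iterates approach an exact factorization no faster than $k^{-2^{-m}}$.

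**Keywords** Completely positive factorization · alternating minimization · linear convergence · Łojasiewicz exponent · orthogonal group.

**Mathematics Subject Classification (2010)** 65K05 · 90C26 · 90C30 · 14P10.

## 1 Introduction.

This paper concerns the speed of alternating minimization on the problem

$$\text{Find } B\in\mathbb R^{n\times r}\quad\text{s.t.}\quad A=BB^\top,\ B\ge0. \tag{1}$$

The matrices $A$ for which (1) is solvable for some $r$ are called completely positive, and they form the cone $CP_n$. Given $L\in\mathbb R^{n\times r}$ with $LL^\top=A$, Behling, Lara and Oviedo [3] replace (1) by

$$\min_{X,Y}\ \tfrac12\|LX-Y\|^2\quad\text{s.t.}\quad X\in\mathcal O(r),\ Y\ge0, \tag{2}$$

where $\mathcal O(r)$ is the orthogonal group and $\|\cdot\|$ is the Frobenius norm. They iterate

$$X_{k+1}\in\arg\min_{X\in\mathcal O(r)}\ \tfrac12\|LX-Y_k\|^2+\tfrac{\mu_k}{2}\|X-X_k\|^2,\qquad Y_{k+1}=P_{\ge0}[LX_{k+1}], \tag{3}$$

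where $P_{\ge0}$ takes entrywise positive parts. The choice $\mu_k=1/\alpha>0$ is called SPAM. The choice $\mu_k=0$ is called SAM; see also [11].

The main theorem of [3] says that every accumulation point of SPAM is a Karush–Kuhn–Tucker (KKT) point of (2). A second theorem gives the same conclusion for SAM, provided that $X_{k+1}-X_k\to0$. Neither gives a rate.

General theory supplies more. The Kurdyka–Łojasiewicz framework [1,2,16] yields convergence of the whole sequence (of $\{Y_k\}$ in the case of SAM), and we do not claim that fact as new. The resulting rate depends on an exponent that the framework does not determine. The same holds for the factorization method of [5]. Alternating projections, used for (1) in [10], converge linearly near a transversal intersection point [8,14], but this says nothing about other limits. The exponent has been computed for several piecewise quadratic models [15] and for unconstrained matrix factorization [12], neither of which covers (2). Genericity theorems such as [9] add a linear term in all variables to the objective. In (2) only $A$ may vary, and the KKT points are in general not isolated.

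We prove the following for both methods and all positive semidefinite $A\neq0$, with $0\le\mu_k\le\bar\mu$.

* For almost every $A$, the sequence $\{Y_k\}$ converges linearly from every starting point, and so does $\{X_k\}$ for SPAM. At most $C\log(1/\varepsilon)$ iterates have KKT residual above $\varepsilon$. The convergence factor and $C$ depend only on $A$ and $\bar\mu$. "Almost every" may be taken among the matrices with any prescribed range, so low-rank inputs are covered (Theorem 1).
* For every $A$ of rank $d$, the same sequences converge at the rate $O(k^{-\beta})$ with $\beta=6^{-4d^3}$, whatever $n$ and $r$ are (Theorem 2).
* For some completely positive matrices of rank $d=4m+2$, no exponent larger than $2^{-m}$ is valid. Linear convergence can fail even in the interior of $CP_6$ (Theorem 3).

The limits are KKT points and need not solve (1).

The central step is Proposition 2, which shows that generically the Łojasiewicz exponent equals $1/2$ at all KKT points at once. Its proof differentiates a family of arcs with respect to $A$, a device borrowed from stratification theory [13]. This bounds the error in the Lagrange multiplier by the KKT residual, up to a term that turns out to be negligible. Once the multiplier is fixed, the problem splits into piecewise quadratic problems, one for each column.

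Section 2 sets up notation and quotes two tools. Section 3 studies the KKT residual and the iteration. The rates are proved in Section 4, the slow examples are built in Section 5, and Section 6 closes with some remarks.

## 2 Remarks on the problem

Let $A\ne0$ be positive semidefinite, with range $E$ and rank $d$. We write $\|\cdot\|_2$ for the spectral norm and $\mathbb S^d$ for the symmetric $d\times d$ matrices. For a matrix $B$ with $n$ rows, set

$$N(B)=P_{\ge0}[-B],\qquad f(B)=\tfrac12\|N(B)\|^2,\qquad \rho(B)=\|B^\top N(B)-N(B)^\top B\|.$$

If $BB^\top=A$, then $0\le f(B)\le\frac12\operatorname{tr}A$.

Fix $F\in\mathbb R^{n\times d}$ whose columns are an orthonormal basis of $E$. Then $A=F\Sigma F^\top$ with $\Sigma\in\mathbb S^d$ positive definite. The factors of $A$ are the matrices $B=FU$ with $UU^\top=\Sigma$. We abbreviate $f(FU)$ and $\rho(FU)$ to $f(U)$ and $\rho(U)$.

In terms of the columns $u_j$ of $U$,

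$$f(U)=\sum_j g(u_j),\qquad g(u)=\tfrac12\|P_{\ge0}[-Fu]\|^2 .$$

The function $g$ is of class $C^1$. Call $\sigma\subset\{1,\dots,n\}$ *compatible* with $u$ if $(Fu)_i\le0$ for $i\in\sigma$ and $(Fu)_i\ge0$ for $i\notin\sigma$. In that case

$$g(u)=\tfrac12u^\top M_\sigma u,\qquad \nabla g(u)=M_\sigma u,\qquad M_\sigma=F^\top D_\sigma F, \tag{4}$$

where $D_\sigma$ is the diagonal indicator matrix of $\sigma$. With $G=G(U)=\nabla f(U)=-F^\top N(FU)$, we have

$$f(U)=\tfrac12\langle G,U\rangle,\qquad \rho(U)=\|U^\top G-G^\top U\|. \tag{5}$$

We use the Tarski–Seidenberg theorem, semialgebraic choice and elementary dimension theory freely [4,7]. We also need the next two results.

**Lemma 1** (D'Acunto–Kurdyka [6]) *Let $h$ be a real polynomial of degree $3$ in $\ell$ variables with $\nabla h(\bar x)=0$. There is $c>0$ such that, for $x$ near $\bar x$,*

$$\|\nabla h(x)\|\ge c\,|h(x)-h(\bar x)|^{1-1/(3\cdot6^{\ell-1})}.$$

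**Lemma 2** (Puiseux theorem with parameters, Pawłucki [17]) *Let $\mathcal D\subset\mathbb R^\ell$ be an open ball and let $w$ be a bounded semialgebraic map on $\mathcal D\times(0,1)$. There are an open ball $\mathcal D'\subset\mathcal D$, an integer $j\ge1$ and $\tau>0$ such that $(x,t)\mapsto w(x,t^j)$ extends from $\mathcal D'\times(0,\tau)$ to an analytic map on $\mathcal D'\times(-\tau,\tau)$.*

The usual statement assumes that $w$ is analytic, and this can be arranged by shrinking the domain. Indeed, $w$ is analytic off a semialgebraic set of dimension at most $\ell$. The frontier of that set has dimension less than $\ell$, so it misses some point $(x,0)$ with $x\in\mathcal D$.

## 3 The KKT residual and the method of alternating minimization.

By [3, Lemma 2] and the discussion after it, a pair $(X,Y)$ with $X\in\mathcal O(r)$ is a KKT point of (2) exactly when $Y=P_{\ge0}[LX]$ and $L^\top Y=XY^\top LX$. If the first condition holds and $B=LX$, then $Y=B+N(B)$ and

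$$\|L^\top Y-XY^\top LX\|=\|B^\top Y-Y^\top B\|=\rho(B).$$

Thus $\rho$ is the KKT residual. We collect the KKT values for all numbers of columns in the set

$$\mathcal V(A)=\{f(B):\ BB^\top=A,\ \rho(B)=0\},$$

and we put $\delta(\xi)=\operatorname{dist}(\xi,\mathcal V(A))$.

Our first lemma attaches an approximate multiplier to each factor.

**Lemma 3** *Let $UU^\top=\Sigma$, and define*

$$\Lambda(U)=\tfrac12\big(\Sigma^{-1}UG^\top+GU^\top\Sigma^{-1}\big),\qquad R(U)=G-\Lambda(U)U.$$

*Then $\|R(U)\|\le\lambda_{\min}(\Sigma)^{-1/2}\rho(U)$. If $\rho(U)=0$, then $f(U)=\frac12\langle\Lambda(U),\Sigma\rangle$.*

*Proof* Let $\Omega=U^\top G-G^\top U$, so that $\Sigma^{-1}U\Omega=G-\Sigma^{-1}UG^\top U$. Multiplying out gives

$$R(U)=\Sigma^{-1}U\,\Omega\,\big(I-\tfrac12U^\top\Sigma^{-1}U\big).$$

The matrix $U^\top\Sigma^{-1}U$ is an orthogonal projection, and $\|\Sigma^{-1}U\|_2=\lambda_{\min}(\Sigma)^{-1/2}$. This proves the bound. If $\rho(U)=0$, then $G=\Lambda(U)U$, and (5) gives the last claim. □

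The second lemma removes the dependence on $r$. From now on $s=d(2d+1)$.

**Lemma 4** *For every $U$ with $d$ rows there is $\hat U\in\mathbb R^{d\times s}$ with $\hat U\hat U^\top=UU^\top$, $f(\hat U)=f(U)$ and $\rho(\hat U)=\rho(U)$.*

*Proof* Let $z(u)=(u,\nabla g(u))\in\mathbb R^{2d}$. The matrix $\Gamma=\sum_jz(u_j)z(u_j)^\top$ has blocks $UU^\top$, $UG^\top$ and $GG^\top$. It determines $f$ and $\rho$, because by (5)

$$2f(U)=\operatorname{tr}(UG^\top),\qquad \rho(U)^2=2\operatorname{tr}(UU^\top GG^\top)-2\operatorname{tr}\big((UG^\top)^2\big).$$

Since $\dim\mathbb S^{2d}=s$, Carathéodory's theorem for cones gives $\Gamma=\sum_jc_j^2z(u_j)z(u_j)^\top$ with all $c_j\ge0$ and at most $s$ of them nonzero. We have $c_jz(u_j)=z(c_ju_j)$. So we may take the vectors $c_ju_j$ with $c_j>0$ as the columns of $\hat U$, padded with zero columns. □

The third lemma treats the problem with a fixed multiplier.

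**Lemma 5** *For each $\bar\Lambda\in\mathbb S^d$ there is $c>0$ such that all $U$ with $d$ rows satisfy*

$$\big|f(U)-\tfrac12\langle\bar\Lambda,UU^\top\rangle\big|\le c\,\|G(U)-\bar\Lambda U\|^2 .$$

*Proof* For a symmetric matrix $M$ with pseudoinverse $M^\dagger$,

$$|u^\top Mu|=|(Mu)^\top M^\dagger(Mu)|\le\|M^\dagger\|_2\|Mu\|^2.$$

Apply this to each column $u_j$, with $M=M_\sigma-\bar\Lambda$ and $\sigma$ compatible with $u_j$. Then use (4) and sum over $j$. There are finitely many $\sigma$, so one constant serves for all columns. □

### 3.1 The algorithmic framework.

The orthogonal Procrustes formula turns (3) into the following procedure [3].

**Algorithm 1** (SAM if $\mu_k\equiv0$, SPAM if $\mu_k\equiv1/\alpha$)

*Input:* $L\in\mathbb R^{n\times r}$ with $LL^\top=A$, a point $X_0\in\mathcal O(r)$, and $Y_0=P_{\ge0}[LX_0]$. For $k=0,1,2,\dots$:

1. Choose $\mu_k\in[0,\bar\mu]$ and compute a singular value decomposition $L^\top Y_k+\mu_kX_k=V_kS_kW_k^\top$.
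2. Set $X_{k+1}=V_kW_k^\top$ and $Y_{k+1}=P_{\ge0}[LX_{k+1}]$.

A *run* is an infinite sequence produced in this way, with any $r$, $L$, $X_0$, parameters $\mu_k$ and decompositions. We write

$$B_k=LX_k,\qquad f_k=f(B_k),\qquad \rho_k=\rho(B_k),\qquad \Delta_k=f_k-f_{k+1}.$$

**Lemma 6** *Let $\omega=8(\|A\|_2+\bar\mu)$. Every run satisfies*

$$\|Y_{k+1}-Y_k\|^2+\mu_k\|X_{k+1}-X_k\|^2\le2\Delta_k,\qquad \rho_{k+1}^2\le\omega\Delta_k. \tag{6}$$

*Proof* Comparing $X_{k+1}$ with $X_k$ in (3) gives

$$\|B_{k+1}-Y_k\|^2+\mu_k\|X_{k+1}-X_k\|^2\le2f_k.$$

Since $Y_{k+1}$ is the projection of $B_{k+1}$ onto a convex set containing $Y_k$,

$$\|B_{k+1}-Y_k\|^2\ge2f_{k+1}+\|Y_{k+1}-Y_k\|^2.$$

Together these give the first inequality.

Next, $X_{k+1}^\top(L^\top Y_k+\mu_kX_k)=W_kS_kW_k^\top$ is symmetric, and

$$B_{k+1}^\top Y_{k+1}=B_{k+1}^\top(Y_{k+1}-Y_k)+\mu_kX_{k+1}^\top(X_{k+1}-X_k)+W_kS_kW_k^\top-\mu_kI.$$

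Subtracting the transpose, we get

$$\rho_{k+1}\le2\|A\|_2^{1/2}\|Y_{k+1}-Y_k\|+2\mu_k\|X_{k+1}-X_k\|.$$

The Cauchy–Schwarz inequality and the first inequality in (6) finish the proof. □

## 4 Convergence analysis.

For $\theta\in[\frac12,1)$, consider the following property of $A$: there is $\kappa>0$ such that

$$\rho(B)\ge\kappa\,\delta(f(B))^\theta\quad\text{for all } B \text{ with } BB^\top=A. \tag{7}$$

The number of columns of $B$ is arbitrary here. We call $A$ *regular* if (7) holds with $\theta=\frac12$.

We begin with an exponent that is valid for every matrix.

**Proposition 1** *The set $\mathcal V(A)$ is finite and nonempty, and (7) holds with $\theta=1-6^{-4d^3}$.*

*Proof* By Lemma 4 it suffices to work on the compact set $\mathcal M=\{U\in\mathbb R^{d\times s}:UU^\top=\Sigma\}$. A minimizer of $f$ on $\mathcal M$ has $\rho=0$, as one sees by differentiating $f(Ue^{t\Omega})$ for skew-symmetric $\Omega$. Hence $\mathcal V(A)\neq\emptyset$.

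For a list of index sets $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_s)$, define

$$\mathcal L_{\boldsymbol\sigma}(U,\Lambda)=\tfrac12\sum_ju_j^\top M_{\sigma_j}u_j-\tfrac12\langle\Lambda,UU^\top-\Sigma\rangle,\qquad \Lambda\in\mathbb S^d.$$

This is a cubic polynomial in $ds+d(d+1)/2\le4d^3$ variables. If $U\in\mathcal M$ and $\boldsymbol\sigma$ is compatible with the columns of $U$, then

$$\mathcal L_{\boldsymbol\sigma}(U,\Lambda(U))=f(U),\qquad \nabla\mathcal L_{\boldsymbol\sigma}(U,\Lambda(U))=(R(U),0).$$

Let $\bar U\in\mathcal M$ satisfy $\rho(\bar U)=0$. Compatibility is a closed condition, so every list compatible with a point near $\bar U$ is compatible with $\bar U$. Apply Lemma 1 at $(\bar U,\Lambda(\bar U))$ to the finitely many corresponding polynomials. Since $\Lambda(\cdot)$ is continuous, Lemma 3 yields $c>0$ such that

$$\rho(U)\ge c\,|f(U)-f(\bar U)|^\theta\quad\text{for } U\in\mathcal M\text{ near }\bar U.$$

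In particular, $f$ is locally constant on the compact set $\{U\in\mathcal M:\rho(U)=0\}$, so $\mathcal V(A)$ is finite. Cover this set by finitely many such open neighborhoods. Outside their union, $\rho$ has a positive lower bound and $\delta(f)$ is bounded. This gives (7). □

The next proposition is the key step.

**Proposition 2** *Fix the range $E$. The positive definite matrices $\Sigma$ for which $F\Sigma F^\top$ is not regular lie in a closed semialgebraic subset of $\mathbb S^d$ of dimension less than $d(d+1)/2$.*

*Proof* Write $\delta_\Sigma$ for the distance to $\mathcal V(F\Sigma F^\top)$. By Lemma 4, $F\Sigma F^\top$ fails to be regular exactly when, for every $t>0$, there is $U\in\mathbb R^{d\times s}$ with

$$UU^\top=\Sigma,\qquad \rho(U)^2<t\,\delta_\Sigma(f(U)). \tag{8}$$

By the same lemma, $\delta_\Sigma(\xi)$ is a semialgebraic function of $(\Sigma,\xi)$. The set of such $\Sigma$ is therefore semialgebraic, and it suffices to prove that it has empty interior. Suppose that it contains an open ball $\mathcal D$.

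*Step 1: an analytic family of arcs.* Choose a semialgebraic solution $U(\Sigma,t)$ of (8) on $\mathcal D\times(0,1)$. It is bounded, since $\|U\|^2=\operatorname{tr}\Sigma$. Apply Lemma 2 to the pair $(U,f(U))$, shrink $\mathcal D$, and replace $t$ by $t^j$. As $t^j\le t$ on $(0,1)$, condition (8) still holds. We may thus assume that $U(\Sigma,t)$ and $f(U(\Sigma,t))$ extend analytically to $\mathcal D\times(-\tau,\tau)$.

Letting $t\downarrow0$ in (8) gives $U(\Sigma,0)U(\Sigma,0)^\top=\Sigma$ and $\rho(U(\Sigma,0))=0$. So $v(\Sigma)=f(U(\Sigma,0))$ is a KKT value. For $t\geq 0$ put

$$e(\Sigma,t)=f(U(\Sigma,t))-v(\Sigma).$$

This function extends analytically and vanishes at $t=0$. By (8),

$$\rho(U(\Sigma,t))^2<t\,|e(\Sigma,t)|\qquad(0<t<\tau). \tag{9}$$

In particular, $e$ is not identically zero. Write $e=t^ia(\Sigma,t)$ with $a$ analytic and $a(\cdot,0)\not\equiv0$, and fix $\bar\Sigma\in\mathcal D$ with $a(\bar\Sigma,0)\ne0$. As $t\downarrow0$,

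$$\|\nabla_\Sigma e(\bar\Sigma,t)\|=O(t^i)=O(|e(\bar\Sigma,t)|). \tag{10}$$

Let $U_t,e_t,\Lambda_t,R_t$ denote the values at $(\bar\Sigma,t)$.

*Step 2: the error in the multiplier.* Let $H\in\mathbb S^d$ have norm one, and let $\dot U_t$ be the derivative of $U(\cdot,t)$ at $\bar\Sigma$ in the direction $H$. By analyticity, $\dot U_t$ is bounded uniformly in $H$ and in small $t\ge0$. Differentiating $UU^\top=\Sigma$ gives

$$\dot U_tU_t^\top+U_t\dot U_t^\top=H.$$

Since $\Lambda_t$ is symmetric, the derivative of $f(U(\cdot,t))$ in the direction $H$ equals

$$\langle G(U_t),\dot U_t\rangle=\langle\Lambda_tU_t+R_t,\dot U_t\rangle=\tfrac12\langle\Lambda_t,H\rangle+\langle R_t,\dot U_t\rangle .$$

At $t=0$ we have $R_0=0$. Subtracting the identity for $t=0$ gives

$$\tfrac12\langle\Lambda_t-\Lambda_0,H\rangle=\langle\nabla_\Sigma e(\bar\Sigma,t),H\rangle-\langle R_t,\dot U_t\rangle .$$

By (10) and Lemma 3,

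$$\|\Lambda_t-\Lambda_0\|=O\big(|e_t|+\rho(U_t)\big). \tag{11}$$

*Step 3: the contradiction.* Lemma 3 gives $v(\bar\Sigma)=\frac12\langle\Lambda_0,\bar\Sigma\rangle$. Hence

$$e_t=f(U_t)-\tfrac12\langle\Lambda_0,U_tU_t^\top\rangle.$$

Apply Lemma 5 with $\bar\Lambda=\Lambda_0$, and then Lemma 3, (11) and (9):

$$|e_t|\le c\,\|R_t+(\Lambda_t-\Lambda_0)U_t\|^2=O\big(\rho(U_t)^2+e_t^2\big)=O\big((t+|e_t|)\,|e_t|\big).$$

This is impossible, because $e_t\ne0$ for $t>0$ and $t+|e_t|\to0$. □

We now return to the algorithm. In the rest of this section, a *constant* is a positive number that depends only on $A$ and $\bar\mu$.

Let $\nu$ be the cardinality of $\mathcal V(A)$. Let $\eta$ be half the smallest distance between two of its elements, with $\eta=1$ if $\nu=1$. For a given run, let $f_*=\lim f_k$, and let $k_0$ be the first index with $f_{k_0}\le f_*+\eta$.

The next lemma is a global form of the standard Łojasiewicz argument [1,2].

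**Lemma 7** *Suppose that (7) holds with exponent $\theta$, where $\theta=\frac12$ or $\theta=1-6^{-4d^3}$. There are constants $K\ge2$ and $K'$ such that every run satisfies*

$$\delta(\xi)^{2\theta}\le K\Delta_k\quad\text{for all }\xi\in[f_{k+1},f_k], \tag{12}$$

$$\sum_{j\ge k}\sqrt{\Delta_j}\le K'(f_k-f_*)^{1-\theta}, \tag{13}$$

$$(f_k-f_*)^{2\theta}\le K\Delta_k\quad\text{for }k\ge k_0. \tag{14}$$

*Moreover, $f_*\in\mathcal V(A)$, and every accumulation point of $\{(X_k,Y_k)\}$ is a KKT point of (2).*

*Proof* For $\xi\in[f_{k+1},f_k]$ we have $\delta(\xi)\le\delta(f_{k+1})+\Delta_k$. By (7) and (6),

$$\delta(\xi)^{2\theta}\le2\delta(f_{k+1})^{2\theta}+2\Delta_k^{2\theta}\le2\Big(\omega\kappa^{-2}+\big(\tfrac12\operatorname{tr}A\big)^{2\theta-1}\Big)\Delta_k.$$

This proves (12).

It follows that $\sqrt{\Delta_j}\le\sqrt K\int_{f_{j+1}}^{f_j}\delta(\xi)^{-\theta}d\xi$. Summing over $j\ge k$, we obtain

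$$\sum_{j\ge k}\sqrt{\Delta_j}\le\sqrt K\sum_{v\in\mathcal V(A)}\int_{f_*}^{f_k}|\xi-v|^{-\theta}d\xi\le\frac{2\nu\sqrt K}{1-\theta}(f_k-f_*)^{1-\theta},$$

which is (13).

Since $\Delta_k\to0$, inequality (12) gives $f_*\in\mathcal V(A)$. Hence $\delta(f_k)=f_k-f_*$ for $k\ge k_0$, and (12) with $\xi=f_k$ gives (14). Finally, $\rho_k\to0$ by (6), and $Y_k=P_{\ge0}[LX_k]$ for all $k$. The last claim follows by continuity. □

We can now state the main result.

**Theorem 1** *Among the positive semidefinite matrices with any given nonzero range, all but those in a closed semialgebraic set of measure zero are regular. In particular, almost every $A\in CP_n$ is regular.*

*For a regular $A$ there are constants $C$ and $q<1$ such that every run of Algorithm 1 has the following properties.*

*(a) Every accumulation point of $\{(X_k,Y_k)\}$ is a KKT point of (2). The sequence $\{Y_k\}$ has a limit $Y_*$, and*

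$$\|Y_k-Y_*\|\le Cq^{k-k_0}\qquad(k\ge k_0).$$

*(b) If $\mu_k\ge\underline\mu>0$ for all $k$, as in SPAM, then $\{X_k\}$ also has a limit $X_*$, and*

$$\|X_k-X_*\|\le C\underline\mu^{-1/2}q^{k-k_0}\qquad(k\ge k_0).$$

*(c) For each $\varepsilon\in(0,\frac12]$, at most $C\log(1/\varepsilon)$ indices $k\ge0$ satisfy*

$$\|L^\top Y_k-X_kY_k^\top LX_k\|>\varepsilon.$$

*Proof* The genericity statement is Proposition 2. The statement about $CP_n$ is the case $E=\mathbb R^n$, since singular matrices form a null set.

Let $A$ be regular, and apply Lemma 7 with $\theta=\frac12$. By (14),

$$f_{k+1}-f_*\le(1-1/K)(f_k-f_*)\qquad(k\ge k_0).$$

With $q=\sqrt{1-1/K}$, inequality (13) gives $\sum_{j\ge k}\sqrt{\Delta_j}\le K'\sqrt\eta\,q^{k-k_0}$. Parts (a) and (b) follow from the first inequality in (6).

For (c), put $h=\varepsilon^2/\omega$ and $\bar f=\frac12\operatorname{tr}A$. If $\rho_{k+1}>\varepsilon$, then $\Delta_k>h$ by (6), which forces $h<\bar f$. By (12), $\max\{\delta(\xi),h\}\le K\Delta_k$ on $[f_{k+1},f_k]$, and so

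$$\int_{f_{k+1}}^{f_k}\frac{d\xi}{\max\{\delta(\xi),h\}}\ge\frac1K .$$

These intervals lie in $[0,\bar f]$ and have disjoint interiors. On the other hand,

$$\int_0^{\bar f}\frac{d\xi}{\max\{\delta(\xi),h\}}\le2\nu\int_0^{\bar f}\frac{dt}{\max\{t,h\}}=2\nu\big(1+\log(\bar f/h)\big).$$

Thus at most $2\nu K(1+\log(\omega\bar f/\varepsilon^2))$ indices $k$ have $\rho_{k+1}>\varepsilon$. Allowing also for $\rho_0$ proves (c). □

The index $k_0$ depends on the run, which may linger near a higher KKT value. The bound in (c) counts all iterations and does not depend on the run.

Regularity is preserved by positive scaling. Also, $W\mapsto WW^\top$ is a submersion at matrices of full row rank. Hence the random matrices of [3, Section 5.3] are regular with probability one whenever their generating factor has a density.

For arbitrary matrices we have the following result.

**Theorem 2** *Let $A$ be any positive semidefinite matrix of rank $d\geq1$, and let $\beta=6^{-4d^3}$. There is a constant $C$ such that every run satisfies $\sum_k\|Y_{k+1}-Y_k\|\le C$. Moreover, parts (a) and (b) of Theorem 1 hold for $k>k_0$ with $q^{k-k_0}$ replaced by $(k-k_0)^{-\beta}$.*

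*Proof* By Proposition 1, Lemma 7 applies with $\theta=1-\beta$. The length bound follows from (6) and (13) with $k=0$.

Put $e_j=f_j-f_*$ and let $k>k_0$. If $e_k=0$, the claimed bounds follow at once from (6) and (13). Otherwise, convexity of $t\mapsto t^{1-2\theta}$ and (14) give

$$e_{j+1}^{1-2\theta}-e_j^{1-2\theta}\ge(2\theta-1)e_j^{-2\theta}\Delta_j\ge\frac{2\theta-1}K\qquad(k_0\le j<k).$$

Summing, we get

$$e_k\le\Big(\frac{(2\theta-1)(k-k_0)}{K}\Big)^{-1/(2\theta-1)}.$$

Insert this in (13), and use (6) and $(1-\theta)/(2\theta-1)\ge\beta$. □

In particular, the hypothesis $X_{k+1}-X_k\to0$ in [3, Theorem 2] is unnecessary. We also obtain a region of convergence to exact factorizations whose threshold does not depend on $r$. For a penalty model with fixed $r$, a similar threshold appears in [19, Theorem 2].

**Corollary 1** *Let $A\in CP_n$ be nonzero. If a run has $f_k\le\eta$ for some $k$, then $k_0\le k$ and $Y_*$ solves (1). In that case $LX_j\to Y_*$, and the convergence is linear if $A$ is regular.*

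*Proof* We have $0\in\mathcal V(A)$, and $f_*\in\mathcal V(A)\cap[0,\eta]$. Hence $f_*=0$ and $k_0\le k$. The remaining claims follow from $\|LX_j-Y_j\|^2=2f_j$ and the estimates above. □

## 5 Examples of slow convergence.

We now show that the exceptional set in Theorem 1 cannot be removed, and that the exponent in Theorem 2 must decay exponentially with the rank. The construction places a chain of squarings, as in Sturm's example for linear matrix inequalities [18], on a torus that Algorithm 1 leaves invariant.

**Theorem 3** *For each $m\ge1$ there are a matrix $A\in CP_{m(4m+2)}$ of rank $r=4m+2$, a factor $L$ with $r$ columns, and a starting point $X_0$ with the following property. For every choice of $\mu_k\in[0,\bar\mu]$, the run converges to a pair $(X_*,Y_*)$ such that $Y_*$ solves (1), and*

$$\min\{\|X_k-X_*\|,\ \|Y_k-Y_*\|\}\ge\tfrac12(k+1)^{-2^{-m}}\qquad(k\ge0).$$

*For $m=1$, the matrix $A$ lies in the interior of $CP_6$.*

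*Proof* *Step 1: the matrices.* Let $p=2m+1$ and $\zeta=e^{2\pi\mathrm i/p}$. For $a,b\in\mathbb R$ and $w\in\mathbb C^m$, define a real $p\times p$ circulant matrix $Z(a,w)$ and a $2p\times2p$ matrix $T(a,w,b)$ by

$$Z(a,w)_{jj'}=\frac1p\Big(a+2\operatorname{Re}\sum_{l=1}^mw_l\zeta^{l(j-j')}\Big),$$

$$T(a,w,b)=Z(a,w)\otimes\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix}+b\,I_p\otimes\frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

The matrix $Z(a,w)$ is diagonal in the Fourier basis, with eigenvalues $a,w_l,\bar w_l$. Hence $T$ is linear and turns componentwise products into matrix products. Writing $\mathbf 1$ for the all-ones vector, we also have

$$T(1,\mathbf 1,1)=I,\qquad T(a,w,b)^\top=T(a,\bar w,b),\qquad\|T(a,w,b)\|^2=a^2+2\|w\|^2+pb^2 .$$

Let $\mathbf e_1,\dots,\mathbf e_m$ be the standard basis of $\mathbb C^m$. Put $c_1=\mathbf e_1$, and $c_l=\mathbf e_l-\mathrm i\,\mathbf e_{l-1}$ for $2\le l\le m$. Let $L$ be the vertical stack of the blocks

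$$L_l=T(7,c_l,9/p),\qquad l=1,\dots,m,$$

and let $A=LL^\top$. Then

$$L^\top L=T\big(49m,\ (2,\dots,2,1),\ 81m/p^2\big).$$

This matrix is nonsingular, so $A$ has rank $2p=4m+2$.

For $\varphi\in[0,\pi/4]^m$ write $z_l=x_l+\mathrm iy_l=e^{\mathrm i\varphi_l}$ and $X(\varphi)=T(1,z,1)\in\mathcal O(2p)$. Put $y_0=0$ and

$$h_l=\max\{0,\,1-x_l-y_{l-1}\}\quad(1\le l\le m),\qquad h_{m+1}=0 .$$

We have $L_lX(\varphi)=T(7,c_l\circ z,9/p)$, where $\circ$ is the componentwise product. All entries of $Z(7,c_l\circ z)$ are at least $3/p$, and its diagonal entries equal $(7+2x_l+2y_{l-1})/p$.

Hence the only entries of $L_lX(\varphi)$ that can be negative are the off-diagonal entries of its diagonal $2\times2$ blocks. They equal $(x_l+y_{l-1}-1)/p$. Therefore

$$N(L_lX(\varphi))=\frac{h_l}p\,T(1,\mathbf 1,-1). \tag{15}$$

Taking $\varphi=0$ shows that $L\ge0$, so $A$ is completely positive.

*Step 2: the iteration.* Let $X_k=X(\varphi)$. By (15),

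$$L^\top Y_k+\mu_kX_k=(L^\top L+\mu_kI)X_k+L^\top N(B_k)=T(a,w,b),$$

where

$$a=49m+\mu_k+\frac7p\sum_lh_l,\qquad b=\frac{81m}{p^2}+\mu_k-\frac9{p^2}\sum_lh_l,\qquad pw_l=\gamma_lz_l+h_l+\mathrm ih_{l+1}.$$

Here $\gamma_l=p(2+\mu_k)$ for $l<m$ and $\gamma_m=p(1+\mu_k)$, so all $\gamma_l\ge3$.

Since $0\le h_l\le1$, we have $a,b>0$ and $\operatorname{Re}w_l>0$. Thus $T(a,w,b)$ is nonsingular, and its unique orthogonal polar factor is $X_{k+1}=T(1,(w_l/|w_l|)_l,1)$. In terms of $t_l=\tan\varphi_l$, the update reads

$$t_l^+=\frac{\gamma_ly_l+h_{l+1}}{\gamma_lx_l+h_l}. \tag{16}$$

This update preserves the range $0<t_l\le1$. Positivity is clear. If $h_{l+1}=0$, then $t_l^+\le t_l$. If $h_{l+1}>0$, then $y_l<1-x_{l+1}$, so the numerator is at most $\gamma_l(1-x_{l+1})$. In that case $t_l^+\le(1-x_{l+1})/x_l\le\sqrt2-1$.

We start from $X_0=X(\pi/4,\dots,\pi/4)$, and write $t_{l,k}$ for the value of $t_l$ at iteration $k$.

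*Step 3: the limit.* By Lemma 7, every accumulation point $X(\varphi)$ has $\rho(LX(\varphi))=0$. By (15), this means

$$x_lh_{l+1}=y_lh_l\qquad(1\le l\le m).$$

If $y_l=0$, then $x_l=1$ and $h_l=0$. Hence $h_{l+1}=0$ implies $h_l=0$, and so all $h_l$ vanish.

Now $h_1=0$ gives $\varphi_1=0$. Then $h_2=0$ gives $\varphi_2=0$, and so on. We conclude that $X_k\to I$ and $Y_k\to L$.

*Step 4: the lower bound.* We have $h_l\le1-x_l\le t_l^2/2$ and $\gamma_lx_l\ge2$. So (16) gives

$$t_l^+\ge\frac{t_l}{1+t_l^2/4}. \tag{17}$$

For $l=1$ this implies $(t_1^+)^{-2}\le t_1^{-2}+1$, and hence $t_{1,k}\ge(k+1)^{-1/2}$. We claim that

$$t_{l,k}\ge\tfrac12(k+1)^{-2^{-l}}\qquad\text{for all } l \text{ and } k.$$

This holds for $l=1$ and for $k=0$. Let $l\ge2$, and assume the claim at iteration $k$. If $h_l=0$, then $t_l^+\ge t_l$ by (16). If $h_l>0$, then

$$t_{l-1}\le\sqrt2\,y_{l-1}<\sqrt2\,(1-x_l)\le t_l^2,$$

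and (17) gives

$$t_l^+\ge\tfrac45\sqrt{t_{l-1}}\ge\tfrac4{5\sqrt2}(k+1)^{-2^{-l}}.$$

In both cases the claim holds at iteration $k+1$.

Consider now the skew-symmetric parts of $X_k-I$ and of the last block of $Y_k-L$. The matrix in (15) is symmetric, so both have the form $T(0,w,0)$ with $w_m=\mathrm iy_m$. Each therefore has norm at least $\sqrt2\,y_m\ge t_{m,k}$. This proves the stated inequality.

*Step 5: the case $m=1$.* Here the six indices form three pairs. The matrix $A$ has diagonal entries $13$, entries $4$ within a pair, and entries $8$ elsewhere. With $J$ the all-ones matrix,

$$A=\big(I+\tfrac23J\big)^2+2\sum_uuu^\top,$$

where $u$ ranges over the eight $0$–$1$ vectors with exactly one $1$ in each pair. The matrix $I+\frac23J$ is entrywise positive and invertible, and $B\mapsto BB^\top$ is open at invertible points. So the first summand is interior to $CP_6$. The second lies in $CP_6$, and therefore $A$ is interior as well. □

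The nonnegativity of $L$ in this example is immaterial. Replacing $(L,X_0)$ by $(LX_0,I)$ produces the same sequences $\{B_k\}$ and $\{Y_k\}$.

## 6 Concluding remarks

For almost every matrix, SPAM converges linearly from every starting point, and so do the nonnegative factors of SAM. The convergence factor does not deteriorate as columns are added. Exceptional matrices exist even in the interior of $CP_n$, and their worst-case exponent is exponentially small in the rank.

An exceptional interior matrix can be avoided without changing the problem. Draw $P\ge0$ from a density supported sufficiently close to $I$. Then $\tilde A=P^{-1}AP^{-\top}$ lies in $CP_n$. It is regular with probability one, because $P\mapsto P^{-1}AP^{-\top}$ is a submersion. Any nonnegative factor $\tilde B$ of $\tilde A$ gives the nonnegative factor $P\tilde B$ of $A$.

Our results have three limitations. First, the limit need not solve (1): if $LX_0\le0$, then SPAM never moves. Second, the constants $C$, $q$ and $\eta$ are not explicit, and we claim no polynomial dependence on $n$. Third, for $d=4m+2$ the best exponent valid for all matrices of rank $d$ is located only between $6^{-4d^3}$ and $2^{-(d-2)/4}$. Closing this gap remains open.
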